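# How far can the directional false discovery rate exceed its level in Gaussian graphical models?

Claude

*Autonomous unpublished manuscript*

## Abstract

The edges of a Gaussian graphical model, and their signs, are commonly selected by a Benjamini–Hochberg threshold. Existing guarantees restrict the number of large partial correlations, since these make the test statistics dependent. We determine what happens when this restriction is removed. As the number $p$ of nodes grows, the largest directional false discovery rate over all precision matrices, at nominal level $q\le 1/2$, is $q(1+\varepsilon_q)$ with $\varepsilon_q$ of exact order $1/\sqrt{\log(1/q)}$. The inflation factor therefore tends to one as $q\to0$, whereas it diverges for general Gaussian statistics. We also locate the failure. The nominal level is kept whenever $o(p^2)$ partial correlations are large, it can be exceeded when their density is positive and at most of order $1/\sqrt{\log(1/q)}$, and it is kept again above that order. The results cover sample partial correlations without sparsity or eigenvalue conditions, as well as debiased and distributed statistics.

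**Keywords:** Benjamini–Hochberg procedure, directional false discovery rate, Gaussian graphical models, dependence, distributed estimator.

## 1. Introduction

Selecting a Gaussian graphical model (GGM) on $p$ nodes can be treated as a problem with $p(p-1)/2$ hypotheses (Drton and Perlman, 2007). Liu (2013) proved that a truncated version of the Benjamini and Hochberg (1995) (BH) rule controls the false discovery rate (FDR) asymptotically in sparse models. Building on Javanmard and Javadi (2019), Nezakati and Pircalabelu (2023) treated the directional FDR, in which a wrong sign also counts as a false discovery. They used the debiased graphical Lasso of Janková and van de Geer (2015), on one machine or aggregated over several.

These guarantees limit the number of non-negligible entries of the precision matrix. Liu (2013) allows $O(p^{\rho})$ of them per node, with $\rho<1/2$. Nezakati and Pircalabelu (2023) allow at most $o(p^{1/2})$ in total, and report that the directional FDR rises in simulations as the entries grow. This raises the question of how large it can become when the entries are unrestricted.

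General Gaussian theory suggests a pessimistic answer. Dobriban (2026) showed that BH can exceed its level $q$ for two-sided Gaussian tests. The worst case is at least of order $q\sqrt{\log(1/q)}$ (Lei, 2026) and at most of order $q\log(1/q)$ (Wei, 2026). Moreover, every correlation matrix occurs, in the limit, among the edge statistics of some GGM. The bounds for arbitrary dependence (Benjamini and Yekutieli, 2001) and for dependency graphs (Nguyen and Fithian, 2025) diverge with $p$ when the neighborhoods are large.

We show that GGMs behave much better than these results suggest. Two edge statistics can be correlated only through edges of the graph, and an edge strong enough to matter is itself discovered. A graph with $s$ strong edges has at most about $s^2$ correlated pairs of statistics when $s\gg p$, and it supplies $s$ sure discoveries. This balance limits the inflation factor to $1+C/\sqrt{\log(1/q)}$. A family of nearly block diagonal models shows that this order is attained, so the procedure is not exactly valid at any level $q\le1/2$.

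Several tools are borrowed. Masking the neighborhood of a test is used by Nguyen and Fithian (2025), and conditioning on regression residuals by Fithian and Lei (2022). Wei (2026) uses the rarity of null statistics whose signs conflict with their correlation. Non-null means tuned to the BH boundary appear in Lei (2026). Sampling nodes is a standard device for dense graphs (Lovász, 2012).

Section 2 fixes the notation and the testing rule, and Section 3 describes the statistics. Section 4 contains the upper bounds and the matching examples, and Section 5 concludes. Assumptions, proofs and two technical lemmas are in the Appendix.

## 2. Preliminaries and notation

The observations are independent $\mathcal N_p(\mathbf 0,\boldsymbol\Sigma)$ vectors, and $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$. Put
$$
\rho_{ab}=\boldsymbol\Theta_{ab}/\sqrt{\boldsymbol\Theta_{aa}\boldsymbol\Theta_{bb}},\qquad \sigma_{ab}^2=\boldsymbol\Theta_{aa}\boldsymbol\Theta_{bb}+\boldsymbol\Theta_{ab}^2 .
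$$
The letters $i,j$ denote unordered pairs of nodes, of which there are $m=p(p-1)/2$. A pair is *strong* if $|\rho_{ab}|\ge(\log p)^{-3}$. The strong pairs form the set $\Gamma(4,1)$ of Nezakati and Pircalabelu (2023). Their number is $s$ and their density is $\pi_p=s/m$. The letter $\pi$ always denotes such a density.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $G(x)=2\{1-\Phi(x)\}$ and $z(u)=G^{-1}(u)$. The hazard $h=-G'/G$ satisfies $x\le h(x)\le1+x_+$ and $0<h'<1$.

Given statistics $T_i$, let $R(x)=\#\{i:|T_i|\ge x\}$ and $t_p=(2\log m-2\log\log m)^{1/2}$. We study the threshold of Nezakati and Pircalabelu (2023),
$$
t_0=\inf\{0\le x\le t_p:\ mG(x)\le q\,(R(x)\vee1)\},\tag{1}
$$
with $t_0=\sqrt{2\log m}$ if the set is empty. Pairs with $|T_i|\ge t_0$ are declared edges with the sign of $T_i$, and
$$
\mathrm{FDP}_{\rm dir}=\frac{\#\{i:|T_i|\ge t_0,\ \boldsymbol\Theta_iT_i\le0\}}{R(t_0)\vee1},\qquad \mathrm{FDR}_{\rm dir}=\mathbb E\,\mathrm{FDP}_{\rm dir}.
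$$
Note that $mG(t_p)\to\infty$. Hence, for large $p$, whenever the set in (1) is not empty the rule coincides with BH and $mG(t_0)=qR(t_0)$.

Unless stated otherwise, limits are taken as $p\to\infty$ with $q\in(0,1)$ fixed. The constants $c,C$ in the theorems are absolute. The *log-length* of an interval $[u,v]$ is $\log(v/u)$.

## 3. Debiased and unpenalized test statistics

Machine $k=1,\dots,K$ holds an $n_k\times p$ data matrix $\mathbf X_k$. Let $\hat{\boldsymbol\Sigma}_k=\mathbf X_k^\top\mathbf X_k/n_k$ and $n=\sum_kn_k$. We consider two choices of local estimator $\check{\boldsymbol\Theta}_k$ and effective sample size $\nu_k$.

* *Unpenalized:* $\nu_k=n_k-p$ and $\check{\boldsymbol\Theta}_k=\hat{\boldsymbol\Theta}_k=\nu_k(\mathbf X_k^\top\mathbf X_k)^{-1}$.
* *Debiased:* $\nu_k=n_k$ and $\check{\boldsymbol\Theta}_k=2\hat{\boldsymbol\Theta}_k-\hat{\boldsymbol\Theta}_k\hat{\boldsymbol\Sigma}_k\hat{\boldsymbol\Theta}_k$, where $\hat{\boldsymbol\Theta}_k$ is the graphical Lasso with penalty $\lambda_k\asymp\sqrt{\log(p)/n_k}$.

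Let $\nu=\sum_k\nu_k$, and let $\hat\sigma_{i,k}$ be $\sigma_i$ evaluated at $\hat{\boldsymbol\Theta}_k$. The aggregated statistic is
$$
T_i=\Big(\sum_k\frac{\nu_k}{\hat\sigma_{i,k}^2}\Big)^{-1/2}\sum_k\frac{\nu_k}{\hat\sigma_{i,k}^2}\check{\boldsymbol\Theta}_{i,k}.\tag{2}
$$
The debiased choice gives the statistics of Nezakati and Pircalabelu (2023). For $K=1$, the unpenalized choice gives a monotone function of the sample partial correlation.

In both cases the asymptotic correlation between the statistics of $i=\{a,b\}$ and $j=\{a',b'\}$, after linearization, is
$$
r_{ij}=\frac{\rho_{aa'}\rho_{bb'}+\rho_{ab'}\rho_{ba'}}{\sqrt{(1+\rho_{ab}^2)(1+\rho_{a'b'}^2)}}.\tag{3}
$$
Our upper bounds use only a Gaussian approximation with these correlations, stated as condition (G) in Appendix A. Let $d$ be the largest number of non-zero entries in a row of $\boldsymbol\Theta$.

**Lemma 1** *Suppose that $K\le p$, $\nu\ge K^2(\log p)^8$ and $\log p=o(\min_k\nu_k)$.*

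*(a) The unpenalized statistics satisfy (G) for every sequence of positive definite matrices $\boldsymbol\Theta$.*

*(b) The debiased statistics satisfy (G) if, in addition, (A1)–(A2) in Appendix A hold, $d^2\log p=O(\min_kn_k)$ and $K^2d^2(\log p)^3=o(n)$.*

See Appendix B.1 for the proof.

## 4. The directional false discovery rate over all precision matrices

### 4.1 Upper bounds

Given a graph, write $a\simeq a'$ if the two nodes are equal or adjacent. Two pairs are *linked* if they can be written as $\{a,b\}$ and $\{a',b'\}$ with $a\simeq a'$ and $b\simeq b'$.

**Lemma 2** *In a graph with $p$ nodes and $s$ edges, at most $(p+2s)^2/2$ ordered couples $(i,j)$ are linked, including those with $i=j$. For the graph of strong pairs, unlinked $i,j$ satisfy $|r_{ij}|\le2(\log p)^{-3}$.*

Indeed, there are $(p+2s)^2$ quadruples with $a\simeq a'$ and $b\simeq b'$, and each linked couple accounts for at least two of them. The second claim follows from (3).

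When strong pairs are rare, this count can be used in a second moment argument of the kind introduced by Liu (2013).

**Theorem 3** *Assume (G) and $\pi_p\to\pi$. If $\pi=0$, then for every $\epsilon>0$,*
$$
\limsup\mathrm{FDR}_{\rm dir}\le q\quad\text{and}\quad\mathbb P(\mathrm{FDP}_{\rm dir}\le q+\epsilon)\to1 .
$$
*If $0<\pi\le q$, then $\limsup\mathrm{FDR}_{\rm dir}\le q\{1+C\sqrt{\pi/q}\,\log(eq/\pi)\}$.*

See Appendix B.2 for the proof.

With bounded eigenvalues, $\sum_b\rho_{ab}^2$ is bounded, so $s=O(p(\log p)^6)$ and $\pi=0$. In the setting of Lemma 1(b), the debiased and distributed procedures thus need no condition on the number of large entries.

For positive density the number of false discoveries need not concentrate, and a different argument is required. The next theorem is our main upper bound.

**Theorem 4** *Assume (G) and $\pi_p\to\pi\in[0,1]$. Then*
$$
\limsup\mathrm{FDR}_{\rm dir}\le q\Big\{1-\frac\pi4+\frac C{\sqrt{\log(e/q)}}\Big\}.
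$$

See Appendix B.3 for the proof.

A null test contributes more than $q/m$ to the FDR only if making its statistic more extreme can remove other discoveries. The proof shows that the direct losses cost less than the $s$ true edges save. Further losses can follow as the threshold moves, and a recursion over neighborhoods bounds their relative effect by $C/z(q)$.

### 4.2 Models in which the level is exceeded

The following result concerns the ordinary FDR, which is at most $\mathrm{FDR}_{\rm dir}$. It holds for both choices in Section 3, with $K$ fixed and $n_k/n$ converging to positive limits.

**Theorem 5** *Let $0<q\le1/2$ and $0<\pi\le c/\sqrt{\log(1/q)}$. For every sufficiently large $p$ there are a positive definite $\boldsymbol\Theta_0$ and a symmetric $\mathbf H$ with the following property. For all sufficiently large $n$, the model $\boldsymbol\Theta=\boldsymbol\Theta_0+\mathbf H/\sqrt n$ has $\pi_p=\pi+o(1)$ and*
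$$
\mathrm{FDR}\ge q\Big\{1+c\,\frac{\min(1,\sqrt{\pi/q})}{\sqrt{\log(1/(q\pi))}}\Big\}.
$$

See Appendix B.4 for the proof.

The condition $s=o(p^2)$ in Theorem 3 therefore cannot be replaced by $s\le\epsilon p^2$, for any $\epsilon>0$. The upper end of the range of $\pi$ is also sharp up to a constant, since Theorem 4 restores the nominal level once $\pi\ge4C/\sqrt{\log(e/q)}$.

**Corollary 6** *For the unpenalized statistics with $K=1$, let*
$$
F(q)=\limsup_{p\to\infty}\ \sup_{n\ge p+(\log p)^8}\ \sup_{\boldsymbol\Theta\succ0}\ \mathrm{FDR}_{\rm dir}.
$$
*Then, for all $0<q\le1/2$,*
$$
\frac c{\sqrt{\log(1/q)}}\le\frac{F(q)}q-1\le\frac C{\sqrt{\log(1/q)}}.
$$
*The same bounds hold for the ordinary FDR.*

For the upper bound, apply Lemma 1(a) and Theorem 4 along a subsequence on which $\pi_p$ converges. For the lower bound, take $\pi$ to be a small constant multiple of $q$ in Theorem 5.

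## 5. Conclusion

In a GGM, the edges that make the statistics dependent also supply true discoveries. This reduces the worst inflation factor of the BH rule from at least order $\sqrt{\log(1/q)}$ to one plus a term of exact order $1/\sqrt{\log(1/q)}$. An excess is possible only when the density of strong edges is positive and at most of that same order.

The results are asymptotic in $p$, and the constants are not optimized, so they do not give a numerical correction at a level such as $q=0.05$. The examples have unbounded condition number and take $n$ large relative to $p$. For a prescribed density $\pi$ much smaller than $q$, Theorems 3 and 5 determine the relative excess $\sqrt{\pi/q}$ only up to logarithmic factors.

## Appendix A. Preliminary assumptions

Condition (G) requires numbers $\mu_i$ and random variables $\xi_i$ with the following properties. Each $\mu_i$ has the sign of $\boldsymbol\Theta_i$, strong pairs have $|\mu_i|\ge\frac12\log p$, and:

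**(G1)** $\max_i|T_i-\mu_i-\xi_i|/(\sqrt{\log p}+|\mu_i|)=o_P(1/\log p)$.

**(G2)** For each fixed $p'$, all large $p$ and every set of $p'$ nodes, the $\xi_i$ indexed by pairs in that set can be coupled with a centered Gaussian vector $(\xi_i^*)$ with covariances (3), so that $\mathbb P\{\max_i|\xi_i-\xi_i^*|>(\log p)^{-2}\}\le p^{-5}$.

Two further assumptions are used only in Lemma 1(b).

**(A1)** The eigenvalues of $\boldsymbol\Theta$ are bounded away from zero and infinity.

**(A2)** With probability tending to one, for all $k$, the support of $\hat{\boldsymbol\Theta}_k$ lies in that of $\boldsymbol\Theta$ and all entries of $\hat{\boldsymbol\Theta}_k-\boldsymbol\Theta$ are $O(\sqrt{\log(p)/n_k})$.

Assumption (A2) is the usual conclusion for the graphical Lasso under irrepresentability with bounded constants (Ravikumar et al., 2011).

## Appendix B. Proofs of the main results

### B.1 Proof of Lemma 1

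Put $\epsilon_k=\sqrt{\log(p)/\nu_k}$, $\mathbf E_k=\hat{\boldsymbol\Sigma}_k-\boldsymbol\Sigma$ and $\boldsymbol\Delta_k=\hat{\boldsymbol\Theta}_k-\boldsymbol\Theta$. Let $\ell_{i,k}=(\boldsymbol\Delta_k)_i/\sigma_i$ in case (a), and $\ell_{i,k}=-(\boldsymbol\Theta\mathbf E_k\boldsymbol\Theta)_i/\sigma_i$ in case (b). Define
$$
\mu_i=\sqrt\nu\,\boldsymbol\Theta_i/\sigma_i,\qquad\xi_i=\nu^{-1/2}\sum_k\nu_k\ell_{i,k}.
$$
Strong pairs have $|\mu_i|\ge\sqrt{\nu/2}\,(\log p)^{-3}\ge\frac12\log p$.

Fix $p'$ nodes and unit vectors $\mathbf e_a\in\mathbb R^{p'}$ with $\mathbf e_a^\top\mathbf e_b=\rho_{ab}$. Divide each $(a,b)$ entry by $\sqrt{\boldsymbol\Theta_{aa}\boldsymbol\Theta_{bb}}$. In case (a), the corresponding submatrix of $\hat{\boldsymbol\Theta}_k$ then has the law of $(\nu_k\mathbf e_a^\top\mathbf W_k^{-1}\mathbf e_b)$, where $\mathbf W_k$ is a standard Wishart matrix with $\nu_k+p'$ degrees of freedom (Muirhead, 1982, Section 3.2). In case (b), the submatrix of $\boldsymbol\Theta\hat{\boldsymbol\Sigma}_k\boldsymbol\Theta$ has the law of $(\mathbf e_a^\top\mathbf W_k\mathbf e_b/\nu_k)$, with $\nu_k$ degrees of freedom.

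Use the Bartlett decomposition, together with the quantile coupling $|\chi_f^2-f-\sqrt{2f}Z|\le C(1+Z^2)$, valid for $|Z|\le c\sqrt f$ (Komlós et al., 1975). With probability at least $1-p^{-7}$,
$$
\mathbf W_k/\nu_k=\mathbf I-\mathbf G_k/\sqrt{\nu_k}+O(\epsilon_k^2),\qquad\|\mathbf G_k\|=O(\sqrt{\log p}).
$$
Here $\mathbf G_k$ is symmetric, with independent centered normal entries of variance one above the diagonal and two on it. In both cases,
$$
\ell_{ab,k}=\mathbf e_a^\top\mathbf G_k\mathbf e_b\big/\sqrt{\nu_k(1+\rho_{ab}^2)}+O(\epsilon_k^2),
$$
with constants independent of $\boldsymbol\Theta$. Summing over $k$ gives (G2), because the total error is $O(K\log(p)/\sqrt\nu)=O((\log p)^{-3})$.

A union bound with $p'=2$ shows that, with probability tending to one, $\ell_{i,k}=O(\epsilon_k)$ and $\xi_i=O(\sqrt{\log p})$ uniformly. It also gives $w_{i,k}:=\sigma_i^2/\hat\sigma_{i,k}^2=1+O(\epsilon_k)$ in case (a). In case (b) this follows from (A1)–(A2), and moreover
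$$
\check{\boldsymbol\Theta}_k-\boldsymbol\Theta+\boldsymbol\Theta\mathbf E_k\boldsymbol\Theta=-\boldsymbol\Delta_k\mathbf E_k\boldsymbol\Theta-\boldsymbol\Theta\mathbf E_k\boldsymbol\Delta_k-\boldsymbol\Delta_k(\boldsymbol\Sigma+\mathbf E_k)\boldsymbol\Delta_k .
$$
By Bernstein's inequality, the entries of $\mathbf E_k$ and $\mathbf E_k\boldsymbol\Theta$ are $O(\epsilon_k)$. The entries of the right side are therefore $O(d\epsilon_k^2+d^2\epsilon_k^3)=O(d\epsilon_k^2)$.

Finally, $\bar w_i=\sum_k\nu_kw_{i,k}/\nu=1+O(\sqrt{K\log(p)/\nu})$. Substitution in (2) gives
$$
T_i=\bar w_i^{1/2}\mu_i+\bar w_i^{-1/2}\{\xi_i+O(Kd\log(p)/\sqrt\nu)\},
$$
with $d$ replaced by one in case (a). This proves (G1). ∎

### B.2 Proof of Theorem 3

By (G), there is $\epsilon_p=o(1/\sqrt{\log p})$ such that two facts hold with probability tending to one. Every strong pair has $|T_i|>\sqrt{2\log m}$, and every false discovery has $|\xi_i|\ge t_0-\epsilon_p$. Also, $G(x-\epsilon_p)/G(x)\to1$ uniformly for $0\le x\le\sqrt{2\log m}$.

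Since $mG(\sqrt{2\log m})\to0$, the probability of a false discovery at the fallback threshold tends to zero. Otherwise $mG(t_0)=qR(t_0)$, so $G(t_0)\ge u_0:=\max\{G(t_p),q\pi_p\}$. With $V^*(u)=\#\{i:G(|\xi_i|)\le u\}$, this yields
$$
\mathrm{FDP}_{\rm dir}\le(q+o(1))\sup_{u_0\le u\le1}\frac{V^*(u)}{mu}.
$$

Fix an integer $\ell$. Let $w\in[u_0,1]$, and let $I\subset[0,w]$ be an interval whose endpoints are multiples of $2^{-\ell}w$. For any $i$, and any $j$ not linked to it,
$$
\begin{aligned}
\mathbb P\{G(|\xi_i|)\in I\}&=|I|+O(w(\log p)^{-3/2}),\\
\mathbb P\{G(|\xi_i|)\in I,\ G(|\xi_j|)\in I\}&=|I|^2+O(w^2(\log p)^{-3/2}).
\end{aligned}
$$
To see this, note that the shift in (G2) changes the relevant normal tails by a factor $1+O((\log p)^{-3/2})$, and that $p^{-5}\le w^2/p$. By Lemma 2, the bivariate normal density is $1+O((\log p)^{-2})$ times the product density on $[-10\sqrt{\log p},10\sqrt{\log p}]^2$. The mass outside this square is negligible.

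Each linked couple contributes at most $2|I|$ to $\mathbb E\{V^*(I)-m|I|\}^2$. Lemmas 2 and 7 now give $\sup_{u\le w}|V^*(u)/m-u|\le w(2^{-\ell}+\Xi_w)$, where
$$
\mathbb E\,\Xi_w^2\le(\ell+1)^2\frac{(p+2s)^2}{m^2w}+O((\log p)^{-3/2}).
$$
Sum over the $O(\log p)$ values $w=1,\frac12,\frac14,\dots$ that are at least $u_0$. Using $(p+2s)^2\le2p^2+8s^2$ and $mG(t_p)\to\infty$, we get $\mathbb E\max_w\Xi_w^2\le16(\ell+1)^2\pi/q+o(1)$. Every $u\in[u_0,1]$ lies in one of the intervals $(w/2,w]$, so
$$
\limsup\mathbb E(\mathrm{FDP}_{\rm dir}/q-1)_+\le2^{1-\ell}+8(\ell+1)\sqrt{\pi/q}.
$$
If $\pi=0$, let $\ell\to\infty$. Otherwise take $\ell=\lceil\log_2\sqrt{q/\pi}\,\rceil$. ∎

### B.3 Proof of Theorem 4

We use the terminology of Lemma 8. By enlarging $C$ we may assume $q\le q_0$. Theorem 3 covers $\pi\le q^2$, so let $\pi>q^2$. With probability tending to one, all strong pairs are rejected and the rule is BH. Then $\hat u=G(t_0)\ge q\pi_p$ is $0$-admissible, and $\mathrm{FDP}_{\rm dir}=qV/(m\hat u)$, where $V$ is the number of false discoveries.

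Fix $0<\epsilon\le q^2/(2t^2)$, where $t=z(q)$. Independently of the data, draw a uniform set $U$ of $p'$ nodes, and let $m'=p'(p'-1)/2$. For any set of pairs, its fraction among the sampled pairs is unbiased for its overall fraction and has variance $O(1/p')$. A nested family of sets can be bracketed to accuracy $\epsilon/2$ by $O(1/\epsilon)$ of its members.

Thus, for $p'$ large and fixed, there is an event $\Omega_p$ of probability at least $1-\epsilon$ on which the conclusions of the first paragraph hold and the following sampled fractions are accurate to within $\epsilon$:

* the fraction of strong pairs;
* the fraction of false discoveries;
* the fraction of pairs with $G(|T_i|)\le u$, for every $u$.

On $\Omega_p$, the threshold $\hat u$ is $\epsilon m'$-admissible for the sampled vector $T_U$. If $V_U$ counts the sampled false discoveries, then also
$$
\mathrm{FDP}_{\rm dir}/q\le V_U/(m'\hat u)+\epsilon/(q\pi_p).\tag{4}
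$$

Choose $U=U_p$ to maximize $\mathbb E[\mathbb I(\Omega_p)V_U/(m'\hat u)\mid U]$, among the sets whose fraction of strong pairs is within $\epsilon$ of $\pi_p$. From any subsequence, extract a further one along which the strong graph on $U$ is constant, the $\rho_{ab}$ converge, the $\mu_i$ converge in $[-\infty,\infty]$, and $(T_U,\hat u,\mathbb I(\Omega_p))$ converges in law. By Skorokhod's representation we may assume almost sure convergence.

Let $s'$ be the number of infinite limiting means. These include the strong pairs, so $s'\ge(\pi-\epsilon)m'\ge q^2m'/2$. By (G), the corresponding statistics tend to infinity with the correct sign. The other limits are jointly Gaussian with unit variances, and unlinked ones are uncorrelated. Lemma 2 gives $\sum_jD_j\le(p'+2s')^2/2\le2.1s'^2$, provided $p'$ was chosen large enough.

Admissibility passes to the limit. The first inequality in (6) does so by upper semicontinuity of $(T,u)\mapsto N(u)$. The second does so at continuity points $v>\hat u$, and then everywhere by right continuity. Since $\epsilon m'\le s'/t^2$, we obtain $\limsup\mathbb I(\Omega_p)V_U/\hat u\le\sum_if_i$.

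The left side is bounded, so Fatou's lemma, Lemma 8 and (4) give
$$
\limsup\mathrm{FDR}_{\rm dir}\le q\Big\{1-\frac{\pi-\epsilon}4+\frac Ct+\frac\epsilon{q\pi}\Big\}+\epsilon .
$$
Let $\epsilon\to0$, and use $t\asymp\sqrt{\log(e/q)}$. ∎

### B.4 Proof of Theorem 5

Let
$$
\tau=\sqrt{\log(1/(q\pi))},\qquad L=\Big\lfloor\tfrac1{20}\min\{\pi^{-1},(q\pi)^{-1/2}\}\Big\rfloor .
$$
If the constant in the hypothesis is small enough, then $\tau$ and $L/\tau$ exceed any prescribed absolute constant. The *mass* of a set of pairs is its size divided by $m$. Masses are stated up to $o(1)$ as $p\to\infty$.

*Construction.* Divide the nodes into two large classes of size $\lfloor p\sqrt{\pi/3}\rfloor$, $L$ small classes of size $\lfloor p\sqrt{\pi/(3L)}\rfloor$, and singletons. Let $\rho_{ab}=1$ within classes and $\rho_{ab}=0$ otherwise. The pairs joining two given classes form a *block*.

We first study the limit model suggested by (3). Pairs within a class have total mass $\pi$ and $T_i=\infty$. Other pairs have $T_i=\mathbf H_i+Z_{\mathrm{block}(i)}$, with independent standard normal variables for the blocks. There are four kinds of block:

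* the *ramp* joins the two large classes and has mass $2\beta$, where $\beta=\pi/3$;
* each of the $\binom L2$ *main* blocks joins two small classes and has mass $2\pi/(3L)$;
* each of the $2L$ *mixed* blocks joins a large and a small class;
* the remaining blocks involve a singleton, and have total mass $\theta\le1$.

Main and mixed blocks number at most $L^2$ and have total mass at most $L\pi$. In each main block, mark a set of *triggers* of mass $\varepsilon=\pi/L^3$. Set $\mathbf H_i=0$ outside the ramp and the triggers.

The singleton blocks are independent and have vanishing individual masses. Their mass above $x$, meaning with $|T_i|\ge x$, is therefore $\theta G(x)+o_P(1)$ uniformly in $x$. Up to this error, the BH threshold is the first $x$ at which the remaining mass above $x$ reaches
$$
\psi(x)=(1/q-\theta)G(x),\qquad G(x)/(2q)\le\psi(x)\le G(x)/q .
$$

Fix a main block. Let $B$ be the total mass of the within-class pairs, the nulls of this block and the triggers of all other blocks. Then $\pi\le B\le\pi(1+2/L)$. Put $B'=B+\beta+\varepsilon/2$, so that $\beta/B'=1/4+O(1/L)$. Define
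$$
\psi(z_+)=B,\qquad\psi(z_-)=B',\qquad\gamma=-\psi'(z_-)=B'h(z_-),\qquad w=\beta/\gamma .
$$
We have $q\pi\le G(z_+)\le G(z_-)\le3q\pi$. Hence $z_\pm\asymp\tau$ and $w\asymp1/\tau$.

Give every trigger the mean $-(z_-+z_+)$. Give half of the ramp means equally spaced over $[z_--w,z_-+w]$, and give the other half the opposite means.

*Contribution of one null.* Condition on all blocks except the fixed main block, whose noise we call $Z$. Set the statistics of its nulls to infinity. Let $z_1$ be the BH threshold when its triggers are also set to infinity, and $z_0\ge z_1$ the threshold when they are set to zero.

Put $\zeta=z_-+z_+-z_1$. The triggers are below $z_1$ in absolute value exactly when $Z\in O=(\zeta,\zeta+2z_1)$, and $\zeta>-z_1$. If $|Z|\ge z_1$ and $Z\notin O$, the nulls are rejected and there are $mG(z_1)/q$ rejections. If $Z\ge z_0$ and $Z\in O$, they are rejected and there are $mG(z_0)/q$ rejections. So each of these nulls contributes to the FDR at least $q/m$ times
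$$
1+\frac12\Big[\min\Big\{1,\frac{G(\zeta)}{G(z_0)}\Big\}-\min\Big\{1,\frac{G(\zeta)}{G(z_1)}\Big\}\Big]-\frac{G(2z_-)}{2G(z_0)}.\tag{5}
$$
The square bracket is always non-negative. The last term is at most $(q\pi)^2$, because $G(2z_-)\le(q\pi)^3$ and $G(z_0)\ge q\pi/2$. By the same argument, each null in a block without triggers contributes exactly $q/m$.

*An event on which the bracket is large.* Let $\mathcal A$ be the event that:

1. the noise $Z'$ of the ramp satisfies $|Z'|\le w/50$;
2. the noise of every other main or mixed block has two-sided p-value above $2G(z_-)$;
3. for every $x$, the nulls of those blocks have mass at most $\psi(x)/4$ above $x$.

Condition 2 fails with probability at most $6L^2q\pi\le0.015$. The mass in condition 3, divided by $G(x)$, is a non-negative martingale in $x$ with mean at most $L\pi$. Since $\psi\ge G$, Doob's inequality shows that condition 3 fails with probability at most $4L\pi\le0.2$. By independence, $\mathbb P(\mathcal A)\ge c_1/\tau$.

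On $\mathcal A$, the mass of the ramp above $z_-+y$ is
$$
g(y)=\sum_\pm\min\{\beta,\ \gamma(w\pm Z'-y)_+/2\}.
$$
Thus $g(0)=\beta$, and $g(y)\le\beta-\gamma y$ for $y\le0.98w$. Also $g(y)\le\beta/50$ for $y\ge0.98w$, and $g(y)=0$ for $y\ge1.02w$.

We now locate $z_0$ and $z_1$ on $\mathcal A$. Where $\psi(x)\ge2B'$, the mass to be compared with $\psi(x)$ is at most $B+\varepsilon+2\beta+\psi(x)/4\le0.9\psi(x)$. Neither threshold lies there. Elsewhere the nulls of the other main and mixed blocks are not counted, by condition 2.

With the triggers set to zero, the mass above $x=z_-+y$ is then at most $B+g(y)$. For $y\le0.98w$, convexity of $\psi$ gives
$$
B+g(y)\le B'-\gamma y-\varepsilon/2\le\psi(x)-\varepsilon/2 .
$$
For $0.98w\le y\le1.02w$,
$$
B+g(y)\le0.76B'<0.77B'\le B'e^{-1.02w\{h(z_-)+1\}}\le\psi(x).
$$
For larger $y$ the mass equals $B$, up to a point strictly beyond $z_+$, because condition 2 keeps the other triggers above $z_+$ by a fixed margin. Hence $z_0=z_++o_P(1)$.

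With the triggers set to infinity, the mass above $z_-$ is $B+\varepsilon+\beta>\psi(z_-)$, while $B+\varepsilon+2\beta<1.3B'$. Hence $z_1\le z_-$ and $\psi(z_1)\le1.3B'$, with probability tending to one.

It follows that $0\le\zeta-z_+=z_--z_1\le C/\tau$, and so $G(\zeta)\ge c_2G(z_+)$. Also $G(z_+)/G(z_1)\le B/B'\le0.76$. On $\mathcal A$, the bracket in (5) is therefore at least $c_2/5$ with probability tending to one.

The non-nulls have mass at most $2\pi$, and the nulls of the main blocks have mass at least $L\pi/4$. Summing the contributions gives, for large $p$,
$$
\mathrm{FDR}/q\ge1-3\pi+c_3L\pi/\tau\ge1+c_3L\pi/(2\tau).
$$
Since $L\pi\ge\min(1,\sqrt{\pi/q})/40$, the limit model satisfies the required bound.

*Return to the graphical model.* Fix such a $p$, and let $\boldsymbol\Theta_0=(1-\epsilon)(\rho_{ab})+\epsilon\mathbf I$. Near the limit model the rule is BH, and the false discovery proportion depends only on the indicators of $|T_i|\ge z(ql/m)$, $1\le l\le m$. It is thus bounded and almost surely continuous.

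Let $n\to\infty$. For the graphical Lasso, the optimality conditions bound the entries of $\hat{\boldsymbol\Theta}_k^{-1}-\hat{\boldsymbol\Sigma}_k$ by $\lambda_k$, so $\boldsymbol\Delta_k=O_P(n^{-1/2})$. For both choices in Section 3, it follows that $\check{\boldsymbol\Theta}_k=\boldsymbol\Theta-\boldsymbol\Theta\mathbf E_k\boldsymbol\Theta+O_P(1/n)$. The within-class statistics tend to infinity. The others converge to a Gaussian vector with means $\mathbf H_i$ and covariances (3), evaluated at $\boldsymbol\Theta_0$.

As $\epsilon\to0$ this law converges to the limit model. Taking $\epsilon$ small and then $n$ large preserves the bound, with a smaller constant. The strong pairs are then exactly those within classes. ∎

## Appendix C. Two technical lemmas and their proofs

The first lemma is the Rademacher–Menshov chaining argument. We write $Y(I)$ for the increment of $Y$ over an interval $I$.

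**Lemma 7** *Let $Y$ be a random non-decreasing function on $[0,w]$, and $y$ a continuous non-decreasing function, both vanishing at zero. Divide $[0,w]$ into $2^\ell$ intervals with equal $y$-increments, and merge them dyadically to obtain $\ell+1$ partitions. Suppose that $\sum_I\mathbb E\{Y(I)-y(I)\}^2\le v^2$ for each partition. Then $\sup|Y-y|\le2^{-\ell}y(w)+\Xi$, where $\mathbb E\,\Xi^2\le(\ell+1)^2v^2$.*

**Proof** Let $\Xi$ be the maximum of $|Y-y|$ over the grid. An initial segment ending at a grid point is a union of at most one interval from each partition. Minkowski's inequality bounds $\Xi$, and monotonicity handles the other points. ∎

For $T\in[-\infty,\infty]^m$, put $P_i=G(|T_i|)$, $N(u)=\#\{i:P_i\le u\}$ and $\kappa=m/q$. Call $u\in(0,1]$ *$\eta$-admissible* if
$$
\kappa u\le N(u)+\eta\qquad\text{and}\qquad N(v)\le\kappa v+\eta\ \text{ for all }v\in[u,1].\tag{6}
$$

**Lemma 8** *There are absolute constants $q_0,C>0$ with the following property. Let $q\le q_0$ and $t=z(q)$. Suppose that $s\ge q^2m/2$ coordinates of $T$ are infinite. Suppose that the others, indexed by $J$, are jointly Gaussian with means $\mu_j$ and unit variances. Let $\mathcal N_j=\{l\in J:\operatorname{Cov}(T_j,T_l)\ne0\}$ and $D_j=|\mathcal N_j|$, and assume $\sum_jD_j\le2.1s^2$. With $\eta=s/t^2$ and $\sup\emptyset=0$, define*
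$$
f_i=\mathbb I(\mu_iT_i\le0)\,\sup\{1/u:\ u\ge P_i,\ u\text{ is }\eta\text{-admissible}\}.
$$
*Then $\sum_{i\in J}\mathbb Ef_i\le m-s/4+Cm/t$.*

**Proof** In this proof $t$ is large, $o(1)$ refers to $q\to0$, and all estimates are uniform. Recall that $t^2\sim2\log(1/q)$.

An admissible $u$ satisfies $s/2\le\kappa u\le2m$, a range of log-length at most $2t^2$. On each half-line where $\mu_iT_i\le0$, the density of $P_i$ is at most $\frac12e^{-\mu_i^2/2}$. We use the elementary identity
$$
\int_0^v\frac{dy}{\max(y,u)}=1+\log(v/u),\qquad u\le v.\tag{7}
$$
It gives
$$
\mathbb Ef_i\le3t^2e^{-\mu_i^2/2}.\tag{8}
$$

Let $F_j$ be the distribution function of $P_j$. For $B\subset J$, put $X_B(u)=\sum_{j\in B}\{\mathbb I(P_j\le u)-F_j(u)\}$. Its increments satisfy $\operatorname{Var}X_B(I)\le\sum_{j\in B}D_j\mathbb P(P_j\in I)$. Lemma 7, with $\ell\le Ct^2$ chosen so that $2^{-\ell}m\le st^{-5}$, gives
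$$
\Big\|\sup_{u\le w}|X_B(u)|\Big\|_{L^2}\le st^{-5}+Cst^2\max_{j\in B}F_j(w)^{1/2}.\tag{9}
$$

*Step 1: a deterministic window for the threshold.* We have $F_j'(u)=e^{-\mu_j^2/2}\cosh(\mu_jz(u))$, so every $F_j$ is concave. The function $M=s+\sum_jF_j$ therefore meets $\kappa u$ at a unique point $u_*\in[s/\kappa,q]$. Put $z_*=z(u_*)\in[t,2t]$. By concavity,
$$
\kappa u-M(u)\ge s(u/u_*-1),\qquad u\ge u_*.\tag{10}
$$

We claim that $M(u)-uM'(u)\ge c\kappa u/t^2$ on $[u_*/2,u_*]$. If $M'(u)\le\kappa/2$, this follows from $M(u)\ge\kappa u$. Otherwise, note that $M'$ is a convex function of $z(u)$, with value at most $m=q\kappa$ at $z=0$. Since $z(u/2)/z(u)\ge1+c/t^2$, we get $M'(u/2)-M'(u)\ge c\kappa/t^2$. The claim follows from $M(u)-uM'(u)\ge\frac u2\{M'(u/2)-M'(u)\}$. Integrating the derivative of $M(u)/u$ now yields
$$
M(u_*/2)-\kappa u_*/2\ge c\kappa u_*/t^2.\tag{11}
$$

For $A\subset J$ with $|A|\le st^4$, let $\mathcal L_A=\{\sup|X_{J\setminus A}|\le st^4\}$. By (9), $\mathbb P(\mathcal L_A^c)\le Ct^{-4}$. On $\mathcal L_A$ we have $\sup|N-M|\le2st^4$, whatever the values of the statistics in $A$.

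On this event, (10) gives $u\le4t^4u_*$ for every admissible $u$. If $\kappa u_*\ge st^7$, then (11) gives $u>u_*/2$. Otherwise $u\ge s/(2\kappa)\ge u_*/(2t^7)$. So, on $\mathcal L_A$, all admissible thresholds lie in
$$
W=[w_0,w_1]=[u_*t^{-8},u_*t^8].
$$
On the larger interval $W'=[w_0t^{-2},w_1]$ we have $|z(u)-z_*|\le\omega:=11(\log t)/t$.

*Step 2: small and large means.* Let $J_1=\{j:|\mu_j|\ge z_*-\log t\}$ and $J_0=J\setminus J_1$. For $j\in J_0$, we have $F_j(w_1)\le G(\log t-1)\le t^{-14}$. For $j\in J_1$ and $u\in W$, the hazard bounds give
$$
uF_j'(u)\le\frac{2\phi(z(u)-|\mu_j|)}{z(u)}\le\min\Big\{\frac1t,\ \frac{3\log t}tF_j(u)\Big\}.
$$
In particular $F_j(w_1)\le2F_j(w_0)$. Define
$$
a_j=\sup_{u\in W}uF_j'(u),\qquad S_A(u)=s+\#\{j\in J_1\setminus A:P_j\le u\},\qquad\bar s=\max\{s,\ t^{-3/4}\,\mathbb ES_\emptyset(w_0)\}.
$$
Then
$$
\alpha:=\sum_{j\in J_1}a_j/\bar s\le6t^{-1/4}\log t,\qquad\sum_{j\in J_1}a_jD_j\le2.1s^2/t.\tag{12}
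$$

Let $\mathcal E_A$ be the event that $\sup_W|X_{J_0\setminus A}|\le\eta$ and $S_A(w_0)\ge\bar s$. By (9), the first requirement fails with probability at most $Ct^{-6}$. The second is automatic if $\bar s=s$. Otherwise $S_A(w_0)$ has mean at least $\bar st^{3/4}-|A|$ and variance at most $2.1s^2$. Chebyshev's inequality gives
$$
\mathbb P(\mathcal E_A^c)\le Ct^{-3/2}\qquad\text{if }|A|\le\bar s\sqrt t.\tag{13}
$$

*Step 3: the influence of a set of statistics on the threshold.* Let $N_A(u)=s+\#\{j\in J\setminus A:P_j\le u\}$. Let $I_A$ be the closed convex hull of
$$
\{u\in W:\ -\eta\le\kappa u-N_A(u)\le|A|+\eta\}.
$$
This interval does not depend on the statistics in $A$. It increases with $A$, and it contains every admissible threshold in $W$. Let $\delta_A\le16\log t$ be its log-length, taken as zero if it is empty. Put $Z_A=\#\{j\in J_1\setminus A:P_j\in I_A\}$.

Suppose that $\mathcal E_A$ holds, that $u<v$ belong to $I_A$, and that $n_u,n_v\ge0$ satisfy
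$$
N_A(u)+n_u\le\kappa u+\eta,\qquad\kappa v\le N_A(v)+n_v+\eta .
$$
The function $Q=\sum_{j\in J_0\setminus A}F_j$ is concave and vanishes at zero. Therefore
$$
\frac{S_A(u)+n_u-2\eta}u\le\kappa-\frac{Q(u)}u\le\kappa-\frac{Q(v)}v\le\frac{S_A(v)+n_v+2\eta}v ,
$$
and hence
$$
\log\frac vu\le\frac{Z_A+(n_v-n_u)_++4\eta}{\bar s-2\eta}.\tag{14}
$$

Apply this to points of the set defining $I_A$, with $n_u=0$ and $n_v=|A|$. Together with (13), it gives
$$
\mathbb E\delta_A\le2(\mathbb EZ_A+|A|)/\bar s+1/t.\tag{15}
$$
For $|A|>\bar s\sqrt t$, the inequality (15) is trivial, so it holds for every $A$.

On the other hand, $I_A\subset I_{A\cup\mathcal N_j}$, and the latter interval is independent of $P_j$. Thus
$$
\mathbb EZ_A\le\sum_{j\in J_1}a_j\,\mathbb E\delta_{A\cup\mathcal N_j}.
$$
Put $\Delta=\max_A(\mathbb E\delta_A-3|A|/\bar s)\ge0$. By (12),
$$
\mathbb EZ_A/\bar s\le\alpha\Delta+3\alpha|A|/\bar s+6.3/t .
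$$
Insert this in (15) and use $6\alpha\le1$. We get $\Delta\le\Delta/3+14/t$, so $\Delta\le21/t$. Consequently
$$
\mathbb EZ_A/\bar s\le3\alpha|A|/s+10/t.\tag{16}
$$

*Step 4: the contribution of one test.* Fix $i\in J$ with $|\mu_i|<z_*$, and put $A=\mathcal N_i$. Write $T_j=\mu_j+r_j(T_i-\mu_i)+Y_j$, where $Y$ is independent of $T_i$. Consider the half-line $T_i>0$, which contributes only if $\mu_i\le0$. Given $Y$, let $f(y)$ be the value of $f_i$ at $T_i=z(y)$. We show that
$$
\mathbb E\int_0^1f(y)\,dy\le1+\frac Ct+\frac{1.25B_i^++o(1)D_i}s,\tag{17}
$$
where $B_i^+=\#\{j\in A:|\mu_j|\ge z_*,\ r_j\mu_j<0\}$.

By (7), the integral is always at most $3t^2$, and on $\mathcal L_A$ it is at most $1+16\log t$. The first bound proves (17) if $D_i>st^4$. The two together prove it if $s\sqrt t<D_i\le st^4$. So assume $D_i\le s\sqrt t$. By the same bounds and (13), the complement of $\mathcal L_A\cap\mathcal E_A$ contributes $O(1/t)$. We work on $\mathcal L_A\cap\mathcal E_A$, which is determined by $Y$.

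Let $T_j^*$ be the value of $T_j$ at $T_i=z_*$. Call $j\in A$ *unsafe* if
$$
\big||T_j^*|-z_*\big|\le2\omega\qquad\text{and}\qquad r_j\operatorname{sign}(T_j^*)<0.9 .
$$
Let $b$ be the number of unsafe indices. As $T_i$ and the cutoff range over $[z_*-\omega,z_*+\omega]$, every other $j\in A$ either keeps its rejection status or has $|T_j|$ increasing in $T_i$ with slope at least $0.9$. Put
$$
\delta=(Z_A+b+5\eta)/(\bar s-2\eta).
$$

Take $y_1,y_2\in W'$ with $y_2\le y_1e^{-1.2\delta}$. Suppose that $v\ge y_1$ is admissible at $T_i=z(y_1)$. We claim that every threshold admissible at $T_i=z(y_2)$ exceeds $u:=ve^{-\delta}$.

If not, then $u\in I_A$, and the second inequality in (6) applies at $u$. The hazard bounds give
$$
0.9\{z(y_2)-z(y_1)\}\ge\frac{1.08\,\delta}{z_*+2}\ge\frac\delta{z_*-1}\ge z(u)-z(v).
$$
Let $n_v$ count the $j\in A$ with $P_j\le v$ at $y_1$, and let $n_u$ count those with $P_j\le u$ at $y_2$. By the last display, only unsafe indices can be counted in $n_v$ and not in $n_u$. So $n_v-n_u\le b$, and (14) gives $\log(v/u)<\delta$. This contradiction proves the claim.

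Let $y^*$ be the supremum of the points of $W'$ where $f>0$. If there are no such points, the integral over $W'$ vanishes. Otherwise the claim shows that $f\le e^\delta/y^*$ on the part of $W'$ below $y^*e^{-1.2\delta}$. We also have $f(y)\le1/y$ everywhere, $f\le1/w_0$ below $W'$, and $f=0$ above $y^*$. Therefore
$$
\int_0^1f(y)\,dy\le t^{-2}+1+1.2\,\delta.\tag{18}
$$

It remains to bound $\mathbb Eb$. If $|r_j|<0.9$, then $Y_j$ has variance at least $0.19$, so $j$ is unsafe with probability at most $C\omega$. Now suppose that $|r_j|\ge0.9$ and that $j$ is not counted in $B_i^+$. Since $\mu_i\le0$,
$$
\operatorname{sign}(r_j)T_j^*\ge-z_*+0.9z_*-|Y_j|.
$$
For $j$ to be unsafe, the left side must be at most $-z_*+2\omega$. This requires $|Y_j|\ge0.9z_*-2\omega$, which has probability at most $\omega$. Hence $\mathbb Eb\le B_i^++C\omega D_i$. Combining this with (16) and (18) proves (17).

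*Step 5: summation.* By symmetry, (17) holds on the half-line $T_i<0$, with $B_i^-$ defined by $r_j\mu_j>0$ in place of $B_i^+$. Each half-line has density at most $1/2$. So, for $|\mu_i|<z_*$,
$$
\mathbb Ef_i\le1+\frac Ct+\frac{0.625(B_i^++B_i^-)+o(1)D_i}s .
$$
For $|\mu_i|\ge z_*$, (8) gives $\mathbb Ef_i\le1$.

A correlated unordered couple is counted at most once in $\sum_i(B_i^++B_i^-)$, because one of its absolute means must be below $z_*$ and the other at least $z_*$. This sum is thus at most $\frac12\sum_jD_j\le1.05s^2$. Since $|J|=m-s$,
$$
\sum_{i\in J}\mathbb Ef_i\le m-s+Cm/t+(0.66+o(1))s\le m-s/4+Cm/t .\qquad∎
$$
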